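# Minimum-cut laws for content-agnostic diffusion in temporal networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Information diffusion, Independent Cascade, Correlation inequalities, Minimum cuts

## Abstract

A diffusion model that ignores content can be given any number of links and unobserved users, so a poor fit on one graph does not refute it. We ask what such a model can never do. We study the Independent Cascade (IC) model on temporal networks, where contacts are tried in a fixed order. This covers acyclic graphs, as well as repeated trials up to a finite horizon on arbitrary graphs. We prove that the negative logarithms of the probabilities that a cascade avoids given sets of users are exactly the minimum-cut values of one deterministic flow network. A multiplicative inequality between these probabilities holds on all temporal networks if and only if it holds for minimum cuts. For given initiators and observed users, all such inequalities follow from a finite, computable list. For one initiator and four observed users, the list consists of monotonicity, the van den Berg–Kahn inequality and Ingleton's inequality. We then show that the order on contacts is essential. With one attempt per edge on a graph with cycles, IC can violate some inequality valid on all temporal networks, although it satisfies all of them once attempts are doubled on one side. Lastly, for a single initiator, we determine the corresponding inequalities for a stochastic user-centered logistic model, with fixed and with varying content.

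## 1. Introduction

The Independent Cascade model (IC) [2,3] lets each active user contaminate her neighbors through independent trials, whatever the information diffused. Lagnier, Gaussier and Kawala [1] argue that content has to be taken into account. They compare cascades issued from the same blog and introduce user-centered models based on a logistic function. They also show that their reinforced model, RUC, is not equivalent to a bond percolation process on the social graph. Two difficulties remain:

- The comparison is made on a fixed graph. A dataset only shows part of a network, and an IC model with hidden users may imitate an effect attributed to content.
- One does not know which statistics a content-agnostic model is unable to produce. As noted in [1], the observed overlaps between cascades are by themselves compatible with IC.

Both difficulties call for constraints that hold on every network. Let $g(T)$ be the probability that a cascade issued from a given user reaches nobody in the set $T$. By inclusion–exclusion, these *avoidance probabilities* determine the distribution of the cascade. Under IC they satisfy the van den Berg–Kahn inequality [6,7]:

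$$g(T)\,g(T')\le g(T\cup T')\,g(T\cap T'). \tag{1}$$

We call such a multiplicative inequality a *law*. We determine all the laws of IC on temporal networks, that is, when contacts between users occur in a fixed order. In particular:

(a) On a temporal network, $-\log g$ is the minimum-cut function of a deterministic flow network (Theorem 1). This is an exact identity, for all transmission probabilities.

(b) Conversely, all large multiples of a point in the interior of the cone of cut functions are obtained in this way (Theorem 2). The laws of temporal IC are thus those of minimum cuts, and their validity is decidable.

(c) There are laws beyond (1). For any four users $a,b,c,d$ of a temporal network (Theorem 3),

$$g(ab)\,g(ac)\,g(ad)\,g(bc)\,g(bd)\le g(a)\,g(b)\,g(cd)\,g(abc)\,g(abd). \tag{2}$$

(d) Unlike (1), some law holds on every acyclic graph and fails on a graph with cycles (Theorem 5). No number of hidden users allows a temporal network to imitate that graph.

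Section 2 reviews related work and Section 3 states the problem. Section 4 establishes the minimum-cut representation, and Section 5 describes the resulting laws. Section 6 treats graphs with cycles and user-centered models. Section 7 concludes.

## 2. Related work

The first general constraint on percolation is Harris' inequality [4], which gives $g(T)g(T')\le g(T\cup T')$. Belitsky et al. [5] proved (1) for oriented percolation and the contact process. Van den Berg and Kahn [6] proved it on undirected graphs, and van den Berg, Häggström and Kahn [7, Theorem 3.1] on directed graphs. More recent inequalities involve the probabilities of connections in undirected graphs [8,10], and some of them show that bond percolation cannot simulate site percolation [9]. These studies establish individual inequalities. To our knowledge, no complete list was known for avoidance probabilities, and (2) is new even for oriented percolation.

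Inequalities have also been used to test models with hidden variables. Ver Steeg and Galstyan [11] use them to rule out latent homophily, and Jernite et al. [12] give tests on quartets of variables for bipartite noisy-OR networks. For general Bayesian networks with latent variables, the equality constraints are known, but there is no general description of the inequalities [13]. Acyclic IC models are noisy-OR networks, and our results allow any depth and any number of hidden nodes.

Minimum-cut functions have been studied for their own sake. Živný, Cohen and Jeavons [14] showed that they do not exhaust the submodular functions, and characterized those of four variables. The merging argument in our Lemma 1 is due to Hagerup et al. [15], and Bao et al. [16] used such an argument to show that the undirected cut cone is polyhedral. Lemma 2 is a one-sided form of the Gumbel identity with which Hazan and Jaakkola [17] write a log-partition function through alternating expectations and maxima. What we add is that, for cascades, these operations can be carried out inside a flow network, and that this can fail in the presence of cycles.

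## 3. Notations and problem statement

### 3.1. Notations

All graphs are finite and directed, and logarithms are natural.

- A *temporal IC model* is a set $V$ of users with a finite sequence of contacts $(u,v,p)$, executed in order. If $u$ is active when the contact occurs, then $v$ becomes active with probability $p$, independently of the other contacts. Active users stay active.
- In the *one-attempt IC model* on a graph, each edge is open independently with its own probability. The active users are those reachable from the initiators through open edges. This is the classical model [3].
- $g(S,T)$ is the probability that no user of $T$ is active at the end when the initiators are the users of $S$. The *exponent* of the model is $h=-\log g$.
- $I$ and $O$ are disjoint non-empty sets of possible initiators and observed users. All other users are hidden. We view a finite $h$ as a vector indexed by the pairs of non-empty sets $S\subseteq I$, $T\subseteq O$. When $|I|=1$, we write $g(T)$ and $h(T)$.
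- A *flow network* has capacities in $[0,\infty]$, input nodes without incoming arcs and output nodes without outgoing arcs. Only arcs of positive capacity count as arcs. For a set $X$ of nodes, $\mathrm{cap}(X)$ is the total capacity of the arcs leaving $X$.
- The *cut function* of a flow network is
$$f(S,T)=\min\{\mathrm{cap}(X): S\subseteq X,\ X\cap T=\emptyset\},$$
for sets $S$ of inputs and $T$ of outputs. It is also the value of a maximum flow from $S$ to $T$. We write $\mathcal K=\mathcal K(I,O)$ for the set of finite-valued cut functions with inputs $I$ and outputs $O$. These can be represented with finite capacities.

On an acyclic graph, one-attempt IC is a temporal model: one sorts the edges by a topological order of their tails.

Repeated trials on an arbitrary graph also give a temporal model. For each time step $t$ up to the horizon, one creates a copy $(v,t)$ of each user. There is a contact from $(u,t-1)$ to $(v,t)$ for each edge $(u,v)$, and a sure contact from $(v,t-1)$ to $(v,t)$. Observing these copies amounts to observing time-stamped cascades. Lowering the probability of the last contact models recovery.

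We use two standard facts on flows. First, $\mathrm{cap}$ is submodular, so taking the union or intersection of $X$ with a set of capacity zero does not increase its capacity. Second, the residual network $R$ of a feasible flow satisfies, for every $X$,

$$\mathrm{cap}_R(X)=\mathrm{cap}(X)-(\text{net flow out of }X). \tag{3}$$

### 3.2. Problem statement

A *law* is an inequality $\prod_i g(S_i,T_i)^{\alpha_i}\le\prod_j g(S'_j,T'_j)^{\beta_j}$ with positive real exponents, that is,

$$\sum_i\alpha_i\,h(S_i,T_i)\ \ge\ \sum_j\beta_j\,h(S'_j,T'_j). \tag{4}$$

It is *valid* for a family of models if it holds for each of them, whatever the hidden users. A law *follows from* other laws if it is a non-negative combination of them in the form (4). Valid laws pass to limits of models, such as the contact process on a finite graph, which is a limit of temporal models under time discretization.

Our goals are the following:

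1. Determine the laws valid for temporal IC;
2. Find out whether they survive when one allows cycles, logistic social pressure or varying content.

## 4. Minimum-cut representation

### 4.1. Cut functions and logistic capacities

**Lemma 1.** *$\mathcal K$ is a full-dimensional rational polyhedral cone, whose facets can be computed from $|I|$ and $|O|$.*

**Proof.** Scaling the capacities scales the cut function. Gluing networks along their inputs and outputs adds their cut functions, since a path from an input to an output stays in one network. Thus $\mathcal K$ is a convex cone.

For non-empty $P\subseteq I$ and $Q\subseteq O$, take one unit arc fed by $P$ and feeding $Q$. Its cut function is $\mathbf 1[S\cap P\ne\emptyset]\,\mathbf 1[T\cap Q\neq\emptyset]$. These functions span the whole space, whose dimension we denote by $d$.

Given a network, choose a minimum cut for each of the $d$ pairs $(S,T)$. Merge the internal nodes that belong to the same chosen cuts. This preserves the cut function and leaves at most $2^d$ internal nodes.

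On a node set of this size, fix one cut for each pair. The capacity vectors for which these cuts are all minimum form a rational polyhedral cone, on which $f$ depends linearly on the capacities. Hence $\mathcal K$ is the union of finitely many explicit rational polyhedral cones. Being convex, it is generated by their generators. □

For $0<p<1$, let
$$C_p=\max\Big(0,\ \log\frac p{1-p}+\Lambda\Big),$$
where $\Lambda$ has the standard logistic distribution. Set $C_0=0$ and $C_1=\infty$.

**Lemma 2.** *For $0\le a\le b\le\infty$,*
$$-\log\big((1-p)e^{-a}+pe^{-b}\big)=\mathbb E\min(b,\ a+C_p).$$

**Proof.** The cases $a=\infty$ and $p\in\{0,1\}$ are immediate. Otherwise, $\mathbb P(C_p>c)=pe^{-c}/(1-p+pe^{-c})$ for $c\ge0$. Therefore
$$\mathbb E\min(b-a,C_p)=\int_0^{b-a}\frac{pe^{-c}}{1-p+pe^{-c}}\,dc=-\log\big(1-p+pe^{-(b-a)}\big).$$
Adding $a$ gives the result. □

The distribution of $C_p$ depends neither on $a$ nor on $b$. This is what allows one network to serve all pairs $(S,T)$.

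### 4.2. From cascades to cuts

**Theorem 1.** *The exponent of every temporal IC model is a cut function.*

**Proof.** We build a network with one input and one output for each user, whose cut function is $h(S,T)$ for all $S,T\subseteq V$. One can then restrict it to $I$ and $O$. We proceed by induction on the number of contacts.

Without contacts, $h(S,T)$ is infinite if $S$ meets $T$ and zero otherwise. An infinite arc from each input to the corresponding output represents it.

Let now $(u,v,p)$ be the first contact. Let $h'$ be the exponent of the remaining sequence, represented by a network $N'$. If $u\notin S$, then $h(S,T)=h'(S,T)$. If $u\in S$, then
$$e^{-h(S,T)}=(1-p)\,e^{-h'(S,T)}+p\,e^{-h'(S\cup\{v\},T)}.$$

For $c\in[0,\infty]$, build $N_c$ from $N'$ as follows. Create a new input for each user, joined to her old input by an infinite arc. Add an arc of capacity $c$ from the new input of $u$ to the old input of $v$. When $u\in S$, a cut either contains the old input of $v$ or pays $c$. The cut function of $N_c$ is therefore
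$$f_c(S,T)=\begin{cases}\min\big(h'(S\cup\{v\},T),\ h'(S,T)+c\big)&\text{if }u\in S,\\ h'(S,T)&\text{otherwise.}\end{cases}$$
Since $h'$ is non-decreasing in $S$, Lemma 2 gives $h=\mathbb E f_{C_p}$.

If $p=1$, the network $N_\infty$ represents $h$. If $p<1$, then $C_p$ has a finite mean. Each of the finitely many functions $c\mapsto f_c(S,T)$ is identically infinite, or piecewise affine with at most one breakpoint. Split $[0,\infty)$ at all these breakpoints and replace $C_p$, on each interval, by its conditional mean. The expectations do not change. Thus $h$ is a finite convex combination of cut functions, hence a cut function by gluing. □

### 4.3. From cuts to cascades

**Theorem 2.** *Let $f$ be in the interior of $\mathcal K$. For every sufficiently large $M$, the function $Mf$ is exactly the exponent of an IC model on an acyclic graph.*

**Proof.** We first show that cut functions of acyclic networks are dense in $\mathcal K$. We use the time expansion familiar from network coding [18].

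Consider a network with $r$ nodes, finite capacities and cut function $f_0$. Make $m>r$ copies $(v,1),\dots,(v,m)$ of each internal node. An internal arc $(u,v)$ of capacity $c$ gives arcs from $(u,t)$ to $(v,t+1)$ of capacity $c/m$. An arc between an internal node and an input or output gives one arc of capacity $c/m$ for each copy of that node. Arcs from inputs to outputs are kept.

The new network is acyclic. Every cut lifts to a cut of no greater capacity. Every simple flow path has at least $m-r$ lifts, each of which can carry a fraction $1/m$ of its flow. The new cut function thus lies between $(1-r/m)f_0$ and $f_0$.

Since $f$ is interior, it is a positive combination of a basis contained in $\mathcal K$. This property survives small changes of the basis. We can therefore write $f=\sum_{i=1}^d\lambda_if_i$, where all $\lambda_i>0$ and the $f_i$ form a basis of cut functions of acyclic networks $N_i$.

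For $t_i\ge0$, run IC on $N_i$, opening an arc of capacity $c$ with probability $1-e^{-t_ic}$. The cascade avoids $T$ if and only if all arcs leaving some cut are closed. For a given cut $X$, this has probability $e^{-t_i\mathrm{cap}(X)}$. If $N_i$ has $r_i$ nodes, a union bound places the exponent between $t_if_i-r_i\log2$ and $t_if_i$.

Glue these models along $I$ and $O$. The result is acyclic and the exponents add up to
$$\sum_i\big(t_i-\varepsilon_i(t)\big)f_i,$$
where $\varepsilon$ is continuous and $|\varepsilon_i(t)|\le B$ for a constant $B$. For large $M$, the cube $M\lambda+[-B,B]^d$ lies in the positive orthant, and $t\mapsto M\lambda+\varepsilon(t)$ maps it into itself. Brouwer's theorem gives a fixed point, at which the exponent is $Mf$. □

**Corollary 1.** *A law is valid for temporal IC if and only if (4) holds for all cut functions. For given $I$ and $O$, all valid laws follow from a finite, computable list. In particular, validity is decidable for laws with rational exponents.*

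**Proof.** If (4) holds on $\mathcal K$, it extends to cut functions with infinite values by increasing limits. It is then valid by Theorem 1. Conversely, a valid law holds on the interior of $\mathcal K$ by Theorem 2 and homogeneity, hence on $\mathcal K$. The list is that of the facets in Lemma 1. □

## 5. The laws of temporal cascades

### 5.1. Four observed users

**Theorem 3.** *Inequality (2) is valid for temporal IC. For one initiator and four observed users, every valid law follows from the monotonicity of $g$, from (1), and from the instances of (2) obtained by permuting the users.*

**Proof.** Consider a network with one input and integer capacities, and split its arcs into unit arcs. The maximum number of arc-disjoint paths from the input ending in a given set of arcs is the rank function of a gammoid. Gammoids are representable over the reals [20]. There are thus subspaces $L_v$ such that $f(T)=\dim\sum_{v\in T}L_v$. Ingleton's inequality for subspaces [19] reads
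$$f(ab)+f(ac)+f(ad)+f(bc)+f(bd)\ge f(a)+f(b)+f(cd)+f(abc)+f(abd).$$
It extends to real capacities by scaling and continuity, as do monotonicity and submodularity. Corollary 1 then gives (2).

For completeness, consider the monotone submodular functions on four elements that vanish on $\emptyset$ and satisfy all instances of Ingleton's inequality. Matúš and Studený [21] showed that this cone has 35 extreme rays. Up to permutation, they are generated by the functions $\mathbf 1[T\cap Q\ne\emptyset]$ with $Q\neq\emptyset$, and by
$$\min(r,|T|),\qquad \min(r,\ |T|+\mathbf 1[a\in T])\qquad(r=2,3),$$
$$\min(2,|T\setminus\{a\}|),\qquad \min\big(2,\ \mathbf 1[T\cap\{a,b\}\ne\emptyset]+|T\cap\{c,d\}|\big).$$

All have the form $\min\big(r,\sum_Qc_Q\mathbf 1[T\cap Q\ne\emptyset]\big)$ with $c_Q\ge0$. Such a function is a cut function. Join the input to a central node by an arc of capacity $r$. Join the central node to one node per $Q$ with capacity $c_Q$, and join that node to the outputs in $Q$ by infinite arcs. The two cones are therefore equal, in line with [14]. □

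Inequality (2) is a new constraint on probability distributions. Let $\nu(T)$ be $0$ on the empty set, $2$ on singletons, $3$ on pairs other than $cd$, and $4$ otherwise. This function is monotone and submodular. For small $\varepsilon>0$, the function $\exp(-|T|-\varepsilon\nu(T))$ gives the avoidance probabilities of a distribution, as it is close to those of a product distribution with full support. This distribution satisfies (1) and violates (2), since the two sides of Ingleton's inequality for $\nu$ are $15$ and $16$.

### 5.2. Laws with many factors

The list of Corollary 1 cannot be made uniform in $I$ and $O$.

**Theorem 4.** *For every $m$, there are sets $I$, $O$ and a law valid for temporal IC that does not follow from the valid laws on $I$, $O$ with at most $m$ factors.*

**Proof.** Every function $H$ on the subsets of $I$ with $H(\emptyset)=0$ has a unique expansion
$$H(S)=\sum_{Q\neq\emptyset}c_Q\mathbf 1[S\cap Q\ne\emptyset],\qquad c_Q=-\sum_{P\subseteq Q}(-1)^{|Q\setminus P|}H(I\setminus P).$$
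It is a *coverage function* if all $c_Q\ge0$. In that case $H(S)\min(2,|T|)$ is a cut function: for each $Q$, the inputs in $Q$ feed an arc of capacity $2c_Q$, whose head is joined to each output with capacity $c_Q$.

As in [22], we use a function whose failure to be a coverage function cannot be seen on few values. Choose $I$ with $2^{|I|}-1>m$. Let $H$ have $c_I=-1$ and all other coefficients equal to $1$. Let $|O|=n\ge3$ and
$$\rho(S,T)=H(S)\min(2,|T|).$$
A law with at most $m$ factors omits some non-empty set $S_0$. Changing $H(S_0)$ by $1$ in the appropriate direction raises $c_I$ to $0$ and keeps the other coefficients non-negative. Hence $\rho$ agrees with a cut function on the factors of the law. It thus satisfies every valid law with at most $m$ factors. By Lemma 1 and Corollary 1, it suffices to show that $\rho\notin\mathcal K$ for some $n$.

Suppose that a network represents $\rho$. Let $\Theta$ be the set of arcs leaving a minimum cut for $(I,O)$. Let $\Theta_S$ consist of those whose tail is reachable from $S$, and let $G(S)$ be their total capacity. Then $G$ is a coverage function. Since $\Theta_S$ separates $S$ from $O$, we have $G(S)\ge2H(S)$.

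Fix $S$ and let $X_j$ be a minimum cut for $(S,\{j\})$. For $j\ne j'$, we have $\mathrm{cap}(X_j\cap X_{j'})\ge2H(S)$, so submodularity gives $\mathrm{cap}(X_j\cup X_{j'})=0$. A node reachable from $S$ therefore lies outside at most one $X_j$. We can then choose $j\neq j'$ so that the arcs of $\Theta_S$ with head outside $X_j\cap X_{j'}$ have total capacity at most $2G(S)/n$.

A maximum flow from $I$ to $\{j,j'\}$ has value $2H(I)$. It thus saturates $\Theta$, and each of its paths uses exactly one arc of $\Theta$. The paths through the other arcs of $\Theta_S$ must later leave $X_j\cap X_{j'}$, whose capacity is $2H(S)$. Hence
$$(1-2/n)\,G(S)\le2H(S)\le G(S).$$
If $\rho$ were a cut function for all $n$, then $H$ would be a limit of coverage functions. This contradicts $c_I=-1$. □

## 6. Non-equivalence with other models

### 6.1. Graphs with cycles

Inequality (1) holds for one-attempt IC on every graph, and one may expect the same of the other laws. This is false.

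**Theorem 5.** *There is a one-attempt IC model, with a single initiator, that violates a law valid for temporal IC. The distribution of its cascades on the observed users is therefore not a limit of distributions produced by temporal IC models, whatever their hidden users.*

We build a graph in which the same edges can be arranged, in any order, into a chain of $k$ large bundles. The exponent of such a chain is only about $\log k$ below that of a single bundle. We show that a flow network serving all arrangements must lose an amount linear in $k$.

**Proof.** By Lemma 1 and Corollary 1, it suffices to find a finite exponent outside $\mathcal K$. We do so here with several possible initiators. Appendix A reduces their number to one.

*The model.* Fix $k=200$, then a large $n$, then a large $K$. We start from a graph whose edges we call *links*. There are $kn$ *main* links, with pairwise distinct endpoints and weight $w=\log2$. For each ordered pair $(a,b)$ of distinct main links, a link of weight $K$ goes from the head of $a$ to the tail of $b$.

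Let $E$ be the set of links, $w_e$ the weight of $e$, and $w(A)=\sum_{e\in A}w_e$. Write $e\to f$ when the head of $e$ is the tail of $f$. There is no cycle of length one or two, so

$$e\to d\to f\quad\text{implies}\quad e\ne f\ \text{ and }\ e\not\to f. \tag{5}$$

Replace each link $e$ by a path of three edges, through two new users $u_e$ and $y_e$. The middle edge $(u_e,y_e)$ is open with probability $1-\exp(-w_e)$, and the other two are always open. For $A,B\subseteq E$, let
$$\rho(A,B)=h(\{u_e:e\in A\},\{y_e:e\in B\}).$$
For the cascade to avoid its targets, all links of $A\cap B$ must be closed. It is sufficient that all links of $A$, or all links of $B$, be closed. We use the following four facts.

- (F1) $\rho(A,B)\le\min(w(A),w(B))$ and $\rho(A,A)=w(A)$.
- (F2) Call $(A,B)$ *flat* if $A\cup B=E$ and there is no relation $e\to f$ with $e\in A\setminus B$ and $f\in B\setminus A$. Closing $A\cap B$ is then sufficient, so $\rho(A,B)=w(A\cap B)$.
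- (F3) For distinct main links, $\rho(\{a\},\{b\})\le\gamma:=\log(4/3)$, since a connection requires both to be open.
- (F4) Split the main links into sets $A_1,\dots,A_k$ of size $n$. Let $P$ consist of the main links and of the links going from some $A_i$ to $A_{i+1}$. Let $D=E\setminus P$ and $L=1+\log k$. Then $\rho(A_1\cup D,A_k\cup D)=w(D)+\ell$, with $\ell\ge nw-L$.

For (F4), note that as $K\to\infty$, a connection through $P$ exists exactly when each $A_i$ has an open link. Thus $\ell$ tends to $-\log(1-(1-2^{-n})^k)$, which is at least $nw-\log k$.

Suppose that a network $N$ with finite capacities, inputs $u_e$ and outputs $y_e$ represents $\rho$.

*Step 1: one flow for each link.* By (F1), a maximum flow for $(E,E)$ sends exactly $w_e$ out of each $u_e$ and into each $y_e$. Its residual network $R$ satisfies

$$\mathrm{cap}_R(X)=\mathrm{cap}(X)-\sum_ew_e\big(\mathbf 1[u_e\in X]-\mathbf 1[y_e\in X]\big). \tag{6}$$

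Inputs have no incoming arcs and outputs have no outgoing arcs. A pair $(A,B)$ therefore has a minimum cut $X_{A,B}$ that contains $u_e$ exactly when $e\in A$, and $y_e$ exactly when $e\notin B$. If the pair is flat, (F2) and (6) give $\mathrm{cap}_R(X_{A,B})=0$.

Write $v\Rightarrow v'$ if $v'$ is reachable from $v$ in $R$. The pairs $(E,E)$, $(E-f,E)$ and $(E,E-e)$ are flat. So is $(E-f,E-e)$ when $e\ne f$ and $e\not\to f$. It follows that, for $e\ne f$,

$$u_e\not\Rightarrow y_e,\qquad u_e\not\Rightarrow u_f,\qquad y_e\not\Rightarrow y_f,\qquad y_e\Rightarrow u_f\ \text{ only if }\ e\to f. \tag{7}$$

We claim that $R$ carries a flow $\chi_e$ of value $w_e$ from $y_e$ to $u_e$. Let $X$ contain $y_e$ but not $u_e$, and let
$$X'=(X\cup X_{E-e,E})\cap X_{E,E-e}.$$
Then $\mathrm{cap}_R(X')\le\mathrm{cap}_R(X)$. The inputs and outputs in $X'$ are $y_e$ and the $u_f$ with $f\ne e$. By (F1), $\mathrm{cap}(X')\ge w(E)-w_e$, and (6) gives $\mathrm{cap}_R(X')\ge w_e$. The claim follows from the max-flow min-cut theorem.

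Take $\chi_e$ to be a sum of paths, and let $W_e$ be the set of their nodes. Every $v\in W_e$ satisfies $y_e\Rightarrow v\Rightarrow u_e$. By (7),

$$\text{if a node of }W_e\text{ reaches a node of }W_f\text{ in }R,\text{ then }e=f\text{ or }e\to f. \tag{8}$$

By (5) and (8), the sets $W_e$ are pairwise disjoint. The flows $\chi_e$ are thus jointly feasible.

Replace $N$ by the residual network of $R$ with respect to $\sum_e\chi_e$. By (3) and (6), every node set has the same capacity as before, so the new $N$ still represents $\rho$. The reverse $\varphi_e$ of $\chi_e$ is a flow from $u_e$ to $y_e$ in $N$. The sum $\varphi=\sum_e\varphi_e$ is feasible, and its residual network is $R$.

*Step 2: one bottleneck for each link.* For a link $d$, call a node of $W_d$ an *entry* if it is $u_d$, or if it is reachable in $R$ from some $W_e$ with $e\ne d$. Let $U_d$ be the set of nodes reachable in $R$ from these entries.

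The set $U_d$ contains neither $y_d$ nor a node of any $W_f$ with $f\neq d$. For the entry $u_d$, this follows from (7). For an entry reached from $W_e$, reaching $y_d$ would give $y_e\Rightarrow y_d$, against (7). Reaching $W_f$ would give, by (8), both $e\to d\to f$ and one of $e=f$, $e\to f$. This contradicts (5).

Since $\mathrm{cap}_R(U_d)=0$, no path of $\varphi$ enters $U_d$, and all arcs leaving $U_d$ are saturated. Only $\varphi_d$ can saturate them, and each of its paths leaves $U_d$ exactly once.

Let $\mu_d(Z)$ be the total capacity of the arcs leaving $U_d$ whose tail is in $Z$. This defines a measure of mass $w_d$ on the nodes, supported on $W_d$.

For distinct main links $a,b$, fix a minimum cut $Z_{ab}$ for $(\{a\},\{b\})$. A path of $\varphi_a$ that leaves $U_a$ from a node outside $Z_{ab}$ has already left $Z_{ab}$. A path of $\varphi_b$ that leaves $U_b$ from a node inside $Z_{ab}$ still has to leave $Z_{ab}$. By (F3), these paths carry at most $\gamma$ in total, so

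$$\mu_a(Z_{ab})-\mu_b(Z_{ab})\ge w-\gamma. \tag{9}$$

*Step 3: flows along a chain.* Take $A_1,\dots,A_k$, $P$ and $D$ as in (F4). The flow $\sum_{d\in D}\varphi_d$ has value $w(D)$. It can thus be augmented by a flow $\xi$ of value $\ell$ in its residual network. We take $\xi$ to be a sum of paths. By (F1), these paths start at inputs of $A_1$ and end at outputs of $A_k$.

Each arc of such a path is an arc of $R$, or has both ends in one set $W_e$ with $e\in P$. List the sets $W_e$ visited by the path, merging consecutive repetitions. Between two consecutive sets the path runs in $R$. By (8), the list therefore follows the relation $\to$.

The list cannot contain $W_d$ with $d\in D$. Indeed, the path would then run in $R$ all the way from the preceding set to the following one, against (5) and (8). Hence $\xi$ is a feasible flow in $N$ itself, and each of its paths visits, in order, sets $W_{a_1},\dots,W_{a_k}$ with $a_i\in A_i$.

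The first node of the path in $W_{a_i}$ is an entry. The path must then leave $U_{a_i}$ to reach the next set in the list, or its output. Let $v_i$ be the node from which it first does so. The nodes $v_1,\dots,v_k$ occur in this order.

Let $\nu_i(Z)$ be the flow carried by the paths with $v_i\in Z$. Feasibility gives $\nu_i\le\sum_{a\in A_i}\mu_a$ and $\nu_i(Z)-\nu_{i+1}(Z)\le\mathrm{cap}(Z)$. The unused capacity
$$\sigma_i=\sum_{a\in A_i}\mu_a-\nu_i$$
is thus a non-negative measure of mass $nw-\ell\le L$. For every node set $Z$,

$$\sigma_i(Z)-\sigma_{i+1}(Z)\ \ge\sum_{a\in A_i}\mu_a(Z)-\sum_{a\in A_{i+1}}\mu_a(Z)-\mathrm{cap}(Z). \tag{10}$$

*Step 4: a random chain.* The measures $\mu_a$ and the cuts $Z_{ab}$ do not depend on the chain. Divide the main links into $n$ fixed columns of size $k$. Order each column uniformly at random, independently of the others. Let $a_{ij}$ be the $i$th link of column $j$, and let $A_i=\{a_{i1},\dots,a_{in}\}$. For $i<k$, let $Z_{ij}$ be the cut $Z_{ab}$ with $a=a_{ij}$ and $b=a_{i+1,j}$.

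Apply (10) to $Z_{ij}$. Each column $j'\neq j$ contributes zero in expectation, since $a_{ij'}$ and $a_{i+1,j'}$ have the same distribution and are independent of $Z_{ij}$. By (9) and (F3),
$$\mathbb E\big[\sigma_i(Z_{ij})-\sigma_{i+1}(Z_{ij})\big]\ge w-2\gamma=\log(9/8).$$
Let $s_i=\frac1n\sum_j\mathbf 1_{Z_{ij}}$, a function on the nodes with values in $[0,1]$. Averaging over $j$ and summing over $i$ gives

$$(k-1)\log(9/8)\le L+\sum_{i=2}^{k-1}\mathbb E\int(s_i-s_{i-1})\,d\sigma_i. \tag{11}$$

Let $Y_i$ be the set of nodes where $s_i-s_{i-1}>1/k$. The $i$th integral is at most $L/k+\sum_j\mu_{a_{ij}}(Y_i)$.

Fix a node $v$ and condition on column $j$. Then $n(s_i-s_{i-1})(v)$ is a fixed number in $[-1,1]$ plus $n-1$ independent variables in $[-1,1]$. These variables are centered, because any two consecutive positions of a column hold a uniform ordered pair of its links. For $n>k$, Hoeffding's inequality bounds the conditional probability that $v\in Y_i$ by $\exp(-(n/k-1)^2/(2n))$. Hence (11) gives
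$$(k-1)\log(9/8)\le2L+knw\exp\Big(-\frac{(n/k-1)^2}{2n}\Big).$$

For $k=200$, the left-hand side exceeds $23$, whereas $2L<13$. The last term tends to zero with $n$. For large $n$ this is a contradiction, so $\rho\notin\mathcal K$. □

The proof shows that a violated law exists, but does not write it down. The next result limits the size of any violation. Given a one-attempt model, let $h^{(2)}$ be the exponent obtained with two attempts per edge, that is, with each probability $p$ replaced by $p'=1-(1-p)^2$.

**Theorem 6.** *If (4) is valid for temporal IC, then every one-attempt IC model, on any graph, satisfies*
$$\sum_i\alpha_i\,h^{(2)}(S_i,T_i)\ge\sum_j\beta_j\,h(S'_j,T'_j).$$

**Proof.** Give the edges independent capacities $C_{p'}$, and let $F(S,T)$ be the resulting minimum-cut value. Each realization of $F$ satisfies (4), so $\mathbb EF$ does too. It suffices to prove $h\le\mathbb EF\le h^{(2)}$.

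We prove the upper bound for all $S,T\subseteq V$, by induction on the number of edges. It is clear if $S$ meets $T$ or if no edge leaves $S$. Otherwise, take an edge $(u,v)$ leaving $S$, and let $F_0$ and $h_0^{(2)}$ refer to the graph without it. Then
$$F(S,T)\le\min\big(F_0(S\cup\{v\},T),\ F_0(S,T)+C_{p'}\big).$$
Condition on $C_{p'}$, and apply Jensen's inequality and the induction hypothesis. This gives
$$\mathbb EF(S,T)\le\mathbb E\min\big(h_0^{(2)}(S\cup\{v\},T),\ h_0^{(2)}(S,T)+C_{p'}\big),$$
which equals $h^{(2)}(S,T)$ by Lemma 2.

The lower bound is a sprinkling argument in the spirit of [23]. Given the capacities, close each edge independently with probability $e^{-C_{p'}}$. Let $0<p<1$ and write $1-p=e^{-x}$. The edge is then closed with total probability
$$\mathbb Ee^{-C_{p'}}=\int_0^1\frac{1-p'}{1-p'+p'z}\,dz=\frac{2x}{e^{2x}-1}\le1-p.$$
The same bound is immediate for $p\in\{0,1\}$. All edges of a minimum cut are closed with conditional probability $e^{-F(S,T)}$. Hence $g(S,T)\ge\mathbb Ee^{-F(S,T)}\ge e^{-\mathbb EF(S,T)}$. □

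### 6.2. User-centered models

The RUC model of [1] propagates marginal probabilities and does not define a joint distribution. We use its *stochastic version*, in which the expected number of active in-neighbors is replaced by the actual number $j$.

At each step up to a finite horizon, an inactive user $v$ with $j\ge1$ becomes active with probability $1/(1+e^{-b_v-\lambda j})$, where $\lambda\ge0$. A user with $j=0$ stays inactive. The term $b_v$ is an affine function of the user's activity and of the cosine similarity between her profile and the content. For a fixed content, any values $b_v$ can be obtained by choosing the profiles and the coefficients.

**Theorem 7.** *Consider a single initiator, and set functions that vanish on $\emptyset$.*

1. *A law is valid for stochastic RUC with a fixed content if and only if it holds for all monotone subadditive functions.*
2. *A law is valid for stochastic RUC with a content drawn from an arbitrary finite distribution if and only if it holds for all monotone functions.*

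**Proof.** For a fixed content, the cascade is a monotone function of independent uniform variables. By Harris' inequality [4], $h$ is subadditive. It is clearly monotone.

Conversely, let $f$ be monotone and subadditive. By adding $\varepsilon|T|$, we may assume that it is positive on non-empty sets. For each non-empty $A\subseteq O$, create a hidden user $x_A$ whose only in-neighbor is the initiator. Choose $b_{x_A}$ so that she is inactive after one step with probability $e^{-Mf(A)}$.

The in-neighbors of $v\in O$ are the $r=2^{|O|-1}$ users $x_A$ with $v\in A$. Set $b_v=-\lambda(r-\frac12)$ and take horizon $2$. As $\lambda\to\infty$, a set $T$ is avoided exactly when it is covered by the sets $A$ for which $x_A$ is inactive after one step. Every cover of $T$ has $\sum f(A)\ge f(T)$. In the limit,
$$e^{-Mf(T)}\le g(T)\le2^{2^{|O|}}e^{-Mf(T)}.$$
Thus $h/M\to f$ as $M\to\infty$, which proves the first statement.

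For the second, $h$ is always monotone. Let $f$ be monotone, link the initiator to all users of $O$, and take horizon $1$. Give these users distinct basis vectors as profiles. For $A\subseteq O$, let $q_A$ be the sum of the profiles outside $A$ and of one extra basis vector. Its cosine similarity is $0$ with the users of $A$, and at least $(|O|+1)^{-1/2}$ with the others.

In the limit of a steep logistic function, $q_A$ is diffused exactly by the users outside $A$. Draw $q_A$ with probability proportional to $e^{-Mf(A)}$. Then
$$g(T)=\frac{\sum_{A\supseteq T}e^{-Mf(A)}}{\sum_Ae^{-Mf(A)}},$$
and again $h/M\to f$. □

## 7. Conclusion

We have determined which multiplicative constraints the temporal IC model imposes on avoidance probabilities, whatever the graph and the hidden users. For cascades issued from one user, the picture is the following:

1. Temporal IC obeys exactly the laws of minimum cuts, which go beyond the van den Berg–Kahn inequality.
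2. One-attempt IC on graphs with cycles can break these laws, but obeys them when attempts are doubled on one side.
3. Stochastic RUC with a fixed content obeys only the consequences of monotonicity and of Harris' inequality.
4. When content varies between cascades, only monotonicity remains.

A violated cut law thus excludes every temporal IC model at once. It does not by itself show that content matters, since cycles or social pressure may be responsible. A violation of Harris' inequality excludes the first three families together.

We have not determined the exact laws of one-attempt IC on graphs with cycles. In particular, we do not know whether (2) holds there. The number of cascades needed to detect a violation in real data also remains to be studied.

## Appendix A. Reduction to a single initiator

Take the model of Theorem 5, for which $\rho\notin\mathcal K$. Add an initiator $s$ and a user $x_e$ for each link. The edge $(s,x_e)$ is open with probability $1-\exp(-M)$, and the edge $(x_e,u_e)$ is always open. The observed users are the $x_e$ and the $y_e$. The exponent satisfies
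$$h(\{x_e:e\notin A\}\cup\{y_e:e\in B\})=M|E\setminus A|+\rho_M(A,B).$$
Here $\exp(-\rho_M(A,B))=\mathbb E\exp(-\rho(A',B))$, where $A'$ keeps each element of $A$ independently with probability $1-\exp(-M)$. The function $\rho_M$ is non-decreasing in $A$, vanishes if $A$ or $B$ is empty, and tends to $\rho$. Since $\mathcal K$ is closed, we can fix $M$ such that $\rho_M$ is not a cut function.

Suppose that a network represents $h$. A maximum flow from $s$ to all the $x_e$ sends exactly $M$ into each of them. Let $R$ be its residual network. Let $X$ contain $s$ and no $y_e$ with $e\in B$, and put $A(X)=\{e:x_e\in X\}$. By (3),
$$\mathrm{cap}_R(X)=\mathrm{cap}(X)-M|E\setminus A(X)|\ge\rho_M(A(X),B).$$
For each $(A,B)$, equality holds for some such $X$ with $A(X)=A$, because outputs that are not targets can be added to a minimum cut. By monotonicity, $\rho_M(A,B)$ is the minimum of $\mathrm{cap}_R(X)$ over these sets with $A(X)\supseteq A$.

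The case $(A,B)=(\emptyset,E)$ gives a set of capacity zero in $R$ that contains $s$ and no $y_e$. Taking unions with it shows that the condition $s\in X$ can be dropped. Attaching an input to each $x_e$ by an infinite arc therefore turns $R$ into a network representing $\rho_M$, a contradiction. Hence $h$ is not a cut function. □
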